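\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Finite Length and Convergence of Extrapolated
Hard Thresholding for Composite $\ell_0$ Penalized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For box-constrained problems with Heaviside penalties, Wu, Wei and Bian proved
that an extrapolated hard thresholding algorithm with dry friction coefficient
$\epsilon>0$ has a trajectory of finite length, whose limit is an
$\epsilon$-local minimizer. We give a short elementary proof of this theorem,
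with the same parameter range and the same bound on the length. Both conclusions
are read off from the inequality that defines one step of the algorithm. Testing
it at the current iterate bounds the length, and passing to the limit in it
identifies the limit point. No subdifferential is used, and one argument covers
the one-sided and the two-sided penalty. Their results for $\epsilon=0$ and for
inexact gradients follow in the same way.
\end{abstract}

\noindent\textbf{Keywords:} Sparse optimization, Hard thresholding, Dry friction,
Finite length

\section{Introduction}

This note concerns the sparse optimization problem
\begin{equation}\label{prob}
\min_{x\in\Omega}\ F(x):=f(x)+g(x),\qquad
g(x):=\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0 .
\end{equation}
Here $\|x_+\|_0$ and $\|x_-\|_0$ count the positive and the negative entries of
$x\in\mathbb{R}^n$, and the weights satisfy $\lambda_1>0$ and $\lambda_2\ge0$.
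The loss $f:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable, and $L_f$ is
a Lipschitz constant of $\nabla f$. The feasible set is the box
\[
\Omega=\{x\in\mathbb{R}^n: l_i\le x_i\le u_i,\ i=1,\dots,n\},
\qquad -\infty\le l_i\le 0\le u_i\le+\infty,\quad l_i<u_i .
\]
The choice $\lambda_1=\lambda_2$ gives the $\ell_0$ penalty of sparse regression,
and $\lambda_2=0$ gives the Heaviside penalty that appears in classification.

Hard thresholding methods treat such penalties without relaxing them. Blumensath
and Davies \cite{BD} analyzed them for least squares, and Lu \cite{Lu} for smooth
convex losses over a box. For general nonconvex splitting methods, finite length
of the iterates is usually derived from the Kurdyka--{\L}ojasiewicz property; see
\cite{ABS}, and \cite{BCL,OCBP} for inertial schemes. Dry friction provides
another route. Baji and Cabot \cite{BC} used it in an inertial proximal method,
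and Adly and Attouch \cite{AA20,AA22} obtained gradient algorithms of finite
length for smooth, possibly nonconvex functions. Later variants involve line
searches \cite{NEYL} and implicit Hessian-driven damping \cite{Adly}.

Wu, Wei and Bian \cite{WWB} brought dry friction to the discontinuous problem
\eqref{prob}. Their main result \cite[Theorems 4.1 and 4.2]{WWB} states that, for
a friction coefficient $\epsilon>0$, the trajectory has length at most
$(F(x^0)-\inf_\Omega F)/\epsilon$ and converges to an $\epsilon$-local minimizer.
Theirs is the only earlier proof that we know. It obtains the length bound from a
preparatory estimate and an energy sequence. To identify the limit, it writes a
first-order inclusion for each subproblem and then lets $k\to\infty$. This calls
for the limiting subdifferential of the Heaviside function, a chain rule, a sum
rule, an identity for the normal cones of a moving box, and the upper
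semicontinuity of $\partial|\cdot|$. When $\lambda_2=0$, the vanishing
coordinates need a further argument, with a subsequence extraction and two cases.

All of this subdifferential analysis can be avoided by reversing the order of the
two operations. We first let $k\to\infty$ in the minimization property of
$x^{k+1}$, which only needs $g$ to be lower semicontinuous. We then vary the limit
point, and only in directions along which $g$ is constant. The jumps of $g$ are
never differentiated, and it does not matter how a coordinate approaches zero.

The individual tools are known. The mechanism behind the length bound is that of
\cite{AA20,WWB}. We shorten the computation by merging the two extrapolation terms
into one vector, after which it is the usual estimate for inertial methods
\cite{OCBP}, \cite[Lemma 6]{BCL}. Taking limits in the inequality that defines a
proximal step is also standard. In \cite{ABS} and \cite[Lemma 9]{BCL} it is done
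with the limit itself as test point, whereas we keep every test point. The
resulting condition \eqref{fix} is a frictional version of $L$-stationarity
\cite{BH} and P-stationarity \cite{ZPXQ}, and the latter is known to imply local
minimality for convex losses \cite{ZPXQ}.

Our contributions are the following. (i) We prove the main result of \cite{WWB} at
full strength from the single inequality \eqref{key}. The complete proof consists
of Proposition \ref{prop:fix}, the change of variables in Lemma \ref{lem:key}, and
the few lines after Theorems \ref{thm:length} and \ref{thm:limit}. (ii) The proof
shows that the limit satisfies \eqref{fix}, which is strictly stronger than
$\epsilon$-local minimality. (iii) The same argument recovers the other three
convergence theorems of \cite{WWB}.

Section 2 fixes the notation, and Section 3 gives a sufficient condition for
$\epsilon$-local minimality. Section 4 recalls the algorithm and proves the main
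result. Section 5 deals with inexact gradients.

\section{Notations and preliminaries}

We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|$ and $\|\cdot\|_1$ for the
Euclidean and the $\ell_1$ norm, so that $\|\cdot\|\le\|\cdot\|_1$. Infinite
endpoints are understood to be excluded from intervals. The normal cone of a closed
interval $I$ at $s\in I$ is
\[
\mathcal{N}_I(s)=\{\nu\in\mathbb{R}:\nu(\tau-s)\le0,\ \forall\tau\in I\}.
\]
We have $g(x)=\sum_{i=1}^n\varphi(x_i)$, where $\varphi$ equals $\lambda_1$ on
$(0,+\infty)$, equals $\lambda_2$ on $(-\infty,0)$, and vanishes at $0$. In
particular, $g$ is nonnegative and lower semicontinuous (l.s.c.). Integrating
$\nabla f$ along a segment gives the descent lemma \cite[Lemma 1.2.3]{Nes}:
\begin{equation}\label{descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_f}{2}\|y-x\|^2,
\qquad\forall x,y\in\mathbb{R}^n .
\end{equation}

We assume throughout that $\inf_\Omega F>-\infty$. This assumption is implicit in
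\cite{WWB}, where $\inf_\Omega F$ enters the energy and the length bound as a
finite number. Remark \ref{rem:inf} shows that it cannot be omitted.

\section{Characteristics of local minimizers to problem \eqref{prob}}

Given $x^*\in\Omega$ and $i\in[n]$, consider the interval
\[
C_i=\begin{cases}
[l_i,u_i], & \text{if } x_i^*\ne0,\\
\{0\}, & \text{if } x_i^*=0 \text{ and } \lambda_2>0,\\
[l_i,0], & \text{if } x_i^*=0 \text{ and } \lambda_2=0.
\end{cases}
\]
Clearly $x_i^*\in C_i\subseteq[l_i,u_i]$, and the restriction of $\varphi$ to
$C_i$ is constant near $x_i^*$. The proof of the main result uses nothing else
about these intervals.

\begin{definition}[{\cite[Definitions 2 and 3]{WWB}}]\label{def}
Let $\epsilon\ge0$. A point $x^*\in\Omega$ is called an $\epsilon$-local minimizer
of problem \eqref{prob} when
\begin{equation}\label{eps}
0\in[\nabla f(x^*)]_i+\mathcal{N}_{C_i}(x_i^*)+[-\epsilon,\epsilon],
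\qquad\forall i\in[n].
\end{equation}
\end{definition}

In \cite{WWB} the cases $\lambda_2>0$ and $\lambda_2=0$ are stated separately, and
the indices with $C_i=\{0\}$ are left out. For those indices the normal cone is
$\mathbb{R}$ and the inclusion is automatic, so the definitions agree.

For $\epsilon\ge0$ and $L>0$, put
\begin{equation}\label{psi}
\psi(d)=\epsilon\|d\|_1+\frac L2\|d\|^2 .
\end{equation}

\begin{proposition}\label{prop:fix}
If $x^*\in\Omega$ satisfies
\begin{equation}\label{fix}
g(x^*)\le g(x)+\langle\nabla f(x^*),x-x^*\rangle+\psi(x-x^*),
\qquad\forall x\in\Omega,
\end{equation}
then $x^*$ is an $\epsilon$-local minimizer of problem \eqref{prob}.
\end{proposition}

\begin{proof}
Fix $i\in[n]$ and let $a=[\nabla f(x^*)]_i$. If $-a\in\mathcal{N}_{C_i}(x_i^*)$,
the inclusion in \eqref{eps} holds. Otherwise $a(\tau-x_i^*)<0$ for some
$\tau\in C_i$. Move the $i$th coordinate of $x^*$ towards $\tau$ by a small
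distance $t>0$. The new point lies in $\Omega$ and has the same value of $g$, so
\eqref{fix} gives
\[
0\le-|a|t+\epsilon t+\frac L2t^2 .
\]
Dividing by $t$ and letting $t\downarrow0$ yields $|a|\le\epsilon$. Since
$0\in\mathcal{N}_{C_i}(x_i^*)$, the inclusion holds again.
\end{proof}

The next fact is needed only for $\epsilon=0$. It is part of
\cite[Propositions 3.1 and 3.2]{WWB}, whose argument we include for completeness.

\begin{proposition}\label{prop:zero}
If \eqref{eps} holds with $\epsilon=0$, then $x^*$ is a local minimizer of problem
\eqref{prob}.
\end{proposition}

\begin{proof}
For $x\in\Omega$ near $x^*$ we have
$g(x)-g(x^*)=\sum_{i:\,x_i^*=0}\varphi(x_i)\ge0$. If $x_i\in C_i$ for every $i$,
then convexity and \eqref{eps} give
$f(x)-f(x^*)\ge\langle\nabla f(x^*),x-x^*\rangle\ge0$. If not, some term of the sum
is positive, so the sum is at least the smallest positive value of $\varphi$. By
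continuity, this constant exceeds $f(x^*)-f(x)$ when $x$ is close enough to $x^*$.
In both cases $F(x)\ge F(x^*)$.
\end{proof}

\begin{remark}\label{rem:inf}
Take $n=1$, $\Omega=\mathbb{R}$, $\lambda_2=0$ and $f(x)=2\epsilon x$ with
$\epsilon>0$. For every $x^*$, the set in \eqref{eps} is contained in
$[\epsilon,+\infty)$. Thus an $\epsilon$-local minimizer need not exist when
$\inf_\Omega F=-\infty$.
\end{remark}

\section{Algorithm and its convergence analysis}

Algorithm \ref{alg} below is \cite[Algorithm 1]{WWB}. It discretizes, with time
step $h$, an inertial system with viscous damping $\gamma$, Hessian-driven damping
$\beta$ and dry friction $\epsilon$. Its subproblem involves the set
$\Omega^k=(\Omega-x^k)/h$ and the function
\[
Q(x,z,y)=\frac{h\epsilon\|y\|_1+g(x+hy)}{1+h\gamma}+\frac12\|y-z\|^2 .
\]
As $Q$ is l.s.c.\ and coercive in $y$, the subproblem has a solution. Any solution
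may be selected.

\begin{algorithm}[ht]
\caption{Extrapolated hard thresholding of Wu, Wei and Bian}\label{alg}
\begin{algorithmic}[1]
\Require $x^{-1}=x^0\in\Omega$, $\epsilon\ge0$, $\beta\ge0$, $h>0$ and
$\gamma\ge\frac1h+(2\beta+h)L_f$.
\For{$k=0,1,2,\dots$}
\State $\displaystyle z^k=\frac1{1+h\gamma}\Big[\frac{x^k-x^{k-1}}h
-\beta\big(\nabla f(x^k)-\nabla f(x^{k-1})\big)-h\nabla f(x^k)\Big]$
\State $\displaystyle x^{k+1}\in x^k+h\argmin_{y\in\Omega^k}Q(x^k,z^k,y)$
\EndFor
\end{algorithmic}
\end{algorithm}

We denote the step and the total extrapolation by
\[
d^k=x^k-x^{k-1},\qquad
p^k=\frac{d^k}{h^2}-\frac\beta h\big(\nabla f(x^k)-\nabla f(x^{k-1})\big),
\]
and we introduce the constants
\[
L=\frac{1+h\gamma}{h^2},\qquad m=\frac1{h^2}+\frac{\beta L_f}h,\qquad
\zeta=\frac{L-L_f}2-m .
\]
From now on, $\psi$ is the function \eqref{psi} with this $L$. The Lipschitz
continuity of $\nabla f$ and the condition on $\gamma$ give
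\begin{equation}\label{pm}
\|p^k\|\le m\|d^k\|
\qquad\text{and}\qquad
\zeta=\frac1{2h}\Big(\gamma-\frac1h-(2\beta+h)L_f\Big)\ge0 .
\end{equation}

\begin{lemma}\label{lem:key}
The iterates of Algorithm \ref{alg} lie in $\Omega$, and for all $k\ge0$ and
$x\in\Omega$,
\begin{equation}\label{key}
\begin{aligned}
&g(x^{k+1})+\langle\nabla f(x^k)-p^k,d^{k+1}\rangle+\psi(d^{k+1})\\
&\qquad\le g(x)+\langle\nabla f(x^k)-p^k,x-x^k\rangle+\psi(x-x^k).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Substitute $y=(x-x^k)/h$, so that $y\in\Omega^k$ means $x\in\Omega$. Since
$(1+h\gamma)z^k=h(p^k-\nabla f(x^k))$, expanding the square in $Q$ shows that the
right side of \eqref{key} equals
$(1+h\gamma)\big(Q(x^k,z^k,y)-\frac12\|z^k\|^2\big)$. Hence it is minimized over
$\Omega$ at $x=x^{k+1}$.
\end{proof}

The next two theorems form the main result of \cite{WWB}. The first comes from
putting $x=x^k$ in \eqref{key}, and the second from letting $k\to\infty$.

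\begin{theorem}\label{thm:length}
If $\epsilon>0$, every sequence $\{x^k\}$ produced by Algorithm \ref{alg}
satisfies
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le
\frac1\epsilon\Big(F(x^0)-\inf_\Omega F\Big)<+\infty .
\]
\end{theorem}

\begin{proof}
At $x=x^k$ the right side of \eqref{key} is $g(x^k)$. Adding \eqref{descent} for
the points $x^k$ and $x^{k+1}$, and then using \eqref{pm}, we get
\begin{equation}\label{step}
\begin{aligned}
F(x^{k+1})-F(x^k)+\epsilon\|d^{k+1}\|_1+(m+\zeta)\|d^{k+1}\|^2
&\le\langle p^k,d^{k+1}\rangle\\
&\le\frac m2\big(\|d^k\|^2+\|d^{k+1}\|^2\big).
\end{aligned}
\end{equation}
Sum over $k=0,\dots,K-1$. As $d^0=0$, the right sides add up to at most
$m\sum_{k=1}^K\|d^k\|^2$, which also appears on the left. Therefore
\begin{equation}\label{sum}
\sum_{k=1}^K\big(\epsilon\|d^k\|_1+\zeta\|d^k\|^2\big)\le F(x^0)-F(x^K).
\end{equation}
The claim follows from $\zeta\ge0$, $\|d^k\|\le\|d^k\|_1$ and
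$F(x^K)\ge\inf_\Omega F$.
\end{proof}

\begin{theorem}\label{thm:limit}
If $\epsilon>0$, every sequence $\{x^k\}$ produced by Algorithm \ref{alg}
converges to a point $x^*\in\Omega$. This point satisfies \eqref{fix} and is an
$\epsilon$-local minimizer of problem \eqref{prob}.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:length}, $\{x^k\}$ is a Cauchy sequence in the closed set
$\Omega$, so it has a limit $x^*\in\Omega$. Then $d^k\to0$, and $p^k\to0$ by
\eqref{pm}. Fix $x\in\Omega$ and let $k\to\infty$ in \eqref{key}. The right side
tends to the right side of \eqref{fix}. The lower limit of the left side is
$\liminf_k g(x^{k+1})$, which is at least $g(x^*)$ because $g$ is l.s.c. Thus
\eqref{fix} holds, and Proposition \ref{prop:fix} applies.
\end{proof}

\begin{remark}
The convexity of $f$ plays no role in these two proofs. Moreover, \eqref{fix} says
more than \eqref{eps}. For instance, if $\Omega=\mathbb{R}^n$ and $\lambda_2>0$,
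the origin satisfies \eqref{eps} for every $f$. On the other hand, testing
\eqref{fix} for $x^*=0$ at the points $\sqrt{2\lambda_1/L}$ and
$-\sqrt{2\lambda_2/L}$ of the $i$th axis gives
\[
-\epsilon-\sqrt{2L\lambda_1}\le[\nabla f(0)]_i\le\epsilon+\sqrt{2L\lambda_2}.
\]
\end{remark}

We turn to the algorithm without friction, which is the subject of
\cite[Theorem 4.3]{WWB}.

\begin{theorem}\label{thm:zero}
Let $\epsilon=0$ and $\gamma>\frac1h+(2\beta+h)L_f$, and let $f$ be level bounded
on $\Omega$. For every sequence $\{x^k\}$ produced by Algorithm \ref{alg},
\begin{itemize}
\item[(i)] $\{x^k\}$ is bounded and $\sum_{k=0}^\infty\|x^{k+1}-x^k\|^2<+\infty$;
\item[(ii)] all accumulation points of $\{x^k\}$ are local minimizers of problem
\eqref{prob}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The derivation of \eqref{sum} is valid for $\epsilon=0$. It gives
$f(x^K)\le F(x^K)\le F(x^0)$ for all $K$, hence boundedness. Since now $\zeta>0$,
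it also gives $\sum_k\|d^k\|^2<+\infty$.

(ii) By (i) and \eqref{pm}, $d^k\to0$ and $p^k\to0$. If $x^{k_j}\to x^*$, then
also $x^{k_j+1}\to x^*$. Passing to the limit in \eqref{key} along $k=k_j$, as in
Theorem \ref{thm:limit}, yields \eqref{fix} with $\epsilon=0$. Now apply
Propositions \ref{prop:fix} and \ref{prop:zero}.
\end{proof}

\section{Errors and perturbations}

The perturbed algorithm \cite[Algorithm 2]{WWB} is Algorithm \ref{alg} with
$\frac h{1+h\gamma}e^k$ added to $z^k$, where $e^k\in\mathbb{R}^n$ is an error.
Consequently, \eqref{key} holds with $p^k+e^k$ in place of $p^k$. This adds at
most $\|e^k\|\|d^{k+1}\|$ to the right side of \eqref{step}, and summation gives
\begin{equation}\label{sume}
\sum_{k=1}^K\big(\epsilon\|d^k\|+\zeta\|d^k\|^2\big)
\le\Delta+\sum_{k=1}^K\|e^{k-1}\|\|d^k\|,
\qquad\Delta:=F(x^0)-\inf_\Omega F .
\end{equation}
From this we recover \cite[Theorems 5.1 and 5.2]{WWB}.

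\begin{theorem}
Let $\epsilon>0$ and $e^k\to0$. Then the perturbed iterates satisfy
$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<+\infty$ and converge to an $\epsilon$-local
minimizer of problem \eqref{prob}.
\end{theorem}

\begin{proof}
Choose $N$ such that $\|e^{k-1}\|\le\epsilon/2$ for all $k>N$. By \eqref{sume}, for
every $K$,
\[
\frac\epsilon2\sum_{k=1}^K\|d^k\|\le\Delta+\sum_{k=1}^N\|e^{k-1}\|\|d^k\| .
\]
So the length is finite. Then $p^k+e^k\to0$, and the proof of Theorem
\ref{thm:limit} applies with $p^k+e^k$ in place of $p^k$.
\end{proof}

\begin{theorem}
Let $\epsilon=0$, $\gamma>\frac1h+(2\beta+h)L_f$ and
$\sum_{k=0}^\infty\|e^k\|^2<+\infty$. Then the perturbed iterates satisfy
$\sum_{k=0}^\infty\|x^{k+1}-x^k\|^2<+\infty$, and all their accumulation points
are local minimizers of problem \eqref{prob}.
\end{theorem}

\begin{proof}
Here $\zeta>0$. Inserting
$\|e^{k-1}\|\|d^k\|\le\frac\zeta2\|d^k\|^2+\frac1{2\zeta}\|e^{k-1}\|^2$ into
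\eqref{sume} gives, for every $K$,
\[
\frac\zeta2\sum_{k=1}^K\|d^k\|^2\le\Delta+\frac1{2\zeta}\sum_{k=0}^\infty\|e^k\|^2 .
\]
This proves the first claim. In particular $d^k\to0$ and $p^k+e^k\to0$, so the
proof of Theorem \ref{thm:zero}(ii) applies with $p^k+e^k$ in place of $p^k$.
\end{proof}

\section{Conclusion}

We have derived the five convergence theorems of Wu, Wei and Bian from the
minimization property \eqref{key} of a single step and its perturbed form. The
length bound uses no structure of the penalty, and the passage to the limit uses
only its lower semicontinuity. The Heaviside structure is needed only at the limit
point, where a variation of one coordinate gives $\epsilon$-local minimality.

\end{document}
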